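\documentclass[12pt,a4paper,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\dd}{{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cL}{{\cal L}}
\newcommand{\ps}[2]{\langle #1 , #2 \rangle}
\newcommand{\heading}[1]{\par\bigskip\bigskip{\bf\large #1}\par\nopagebreak\smallskip}
\newcommand{\statement}[1]{\par\bigskip{\bf #1}\par\nopagebreak}
\newcommand{\proofof}[1]{\par\smallskip$\bullet$\quad Proof of #1.\par\nopagebreak}
\newcommand{\finproof}{\hfill$\square$\par}

\begin{document}

\begin{center}
{\bf\LARGE A sharp convexity threshold}

\medskip
{\bf\LARGE in Riemannian optimal control}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\heading{Abstract}

The covariant adjoint equation of a fully actuated mechanical system is a necessary condition of optimality. We ask how far the choice of the cost can make it sufficient. We prescribe both end states and add a function $\phi(K)$ of the kinetic energy to half the squared covariant acceleration. If the resulting functional is geodesically convex for all time horizons, then the mass metric has nonpositive curvature and $\phi(K)-\phi(0)\ge 8\kappa K^2$, where $\kappa$ is the supremum of the absolute sectional curvature. This bound is attained on every locally symmetric space of nonpositive curvature. On these spaces, and on all surfaces, we find exactly the functions $\phi$ that give convexity. On a closed manifold of negative curvature, a large multiple of $K^2$ gives it. In these convex cases, for a complete metric, each homotopy class contains exactly one extremal, and it minimizes the cost in its class. On a complete nonflat locally symmetric space of nonpositive curvature, this conclusion fails for $\phi=\lambda K^2$ with $0\le\lambda\le 8\kappa/9$. Finally, on a closed manifold with some positive sectional curvature, no smooth cost with a positive definite Hessian in the force is geodesically convex.

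\heading{Introduction}

The optimal control of an articulated system has a Riemannian description, in which the metric is the mass tensor. When the cost is the squared norm of the forces, Pontryagin's principle gives a covariant second order equation for the optimal force \cite{DFRV}. Dubois, Ram\'irez-de-\'Avila and Rojas-Quintero \cite{DRR} extended this equation to a general invariant cost. It is only a necessary condition, so a computed solution may be a saddle point. We ask whether the new freedom in the cost can make the condition sufficient, and at what price.

Without a potential, the extremals of the quadratic cost are the Riemannian cubics of Noakes, Heinzinger and Paden \cite{NHP}. Minimizers exist \cite{GGP}. The second variation along a cubic and its conjugate points were studied by Camarinha, Silva Leite and Crouch \cite{CSC}. Goodman \cite{Go} adds a cost on the position and proves optimality and uniqueness results of a local nature. A penalty quadratic in the velocity is used in \cite{HRW,Sc} to obtain existence for interpolation problems. We know of no global convexity result for these second order functionals on a curved manifold. Our model is the first order theory: in nonpositive curvature the Dirichlet energy is convex along geodesic homotopies, a fact behind Hartman's uniqueness theorem \cite{Ha}.

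We show that the second order analogue needs a penalty that is at least quartic in the velocity $\zeta$. On a symmetric space of nonpositive curvature, with least sectional curvature $-\kappa$, the functional
\[
\int_0^T\Big(\,|\nabla_t\zeta|^2+4\,\kappa\,|\zeta|^4\Big)\,\dd t
\]
with prescribed end states is geodesically convex for every $T$. Among the smooth penalties that depend only on the speed and vanish at rest, $4\kappa|\zeta|^4$ is the smallest one with this property. We also compute the best quartic coefficient for every system with two degrees of freedom.

Section 1 fixes the notation. In Section 2 we compute the second variation along an arbitrary motion. The lower bound is proved in Section 3. In Section 4 we give the cases where it is attained, deduce that the adjoint equation is sufficient, and treat the double pendulum with an acute elbow angle. Section 5 shows that in negative curvature a small quartic term leaves non-optimal extremals. The general cost of \cite{DRR} is considered in Section 6.

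\heading{1)\quad Mass metric and covariant adjoint equation}

The configuration manifold $Q$ is connected, of dimension $n\ge2$, with mass metric $\ps{\cdot}{\cdot}$ and potential $V$. All data are smooth. The metric is assumed complete only where we say so, and ``closed'' means compact without boundary. Vectors and covectors are identified. A motion is a smooth curve $q:[0,T]\to Q$, and a prime on a vector field is the covariant time derivative. Velocity, acceleration, force and kinetic energy are
\[
\zeta=\dot q,\qquad a=\zeta',\qquad u=a+\nabla V,\qquad K=\tfrac12|\zeta|^2 .
\]
We use $R(x,y)=[\nabla_x,\nabla_y]-\nabla_{[x,y]}$, write $\sec$ for the sectional curvature, and set $\kappa=\sup|\sec|$.

Let $J=\int_0^T\gamma(q,\zeta,u)\,\dd t$, with the states $(q,\zeta)$ prescribed at both ends. The critical points of $J$ are called extremals. They are the solutions of the equations of \cite{DRR}:
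\begin{equation}\label{adjoint}
\xi=\frac{\partial\gamma}{\partial u},\qquad
\xi''+R(\xi,\zeta)\zeta+\nabla^2V\cdot\xi+\frac{\partial\gamma}{\partial q}-\Big(\frac{\partial\gamma}{\partial\zeta}\Big)'=0 .
\end{equation}
The curvature term has the sign found in Theorem 1 and in the proof of Proposition 3 of \cite{DRR}.

A vector field $X$ along a motion is admissible if $X=X'=0$ at both ends. We set
\[
\cH(q,X)=\frac{\dd^2}{\dd r^2}\Big|_{r=0}J\big(\exp_q(rX)\big).
\]
The cost is {\it geodesically convex} if $\cH(q,X)\ge0$ for every $T$, every motion $q$, extremal or not, and every admissible $X$.

Given a smooth function $\phi$ on $[0,\infty)$, with derivatives $\phi'$ and $\phi''$, we consider the invariant cost
\begin{equation}\label{cost}
\gamma_\phi=\tfrac12|u|^2+\nabla^2V(\zeta,\zeta)-\tfrac12|\nabla V|^2+\phi(K).
\end{equation}
As for the quadratic cost, the adjoint state is the force: $\xi=u$. The two middle terms compensate the potential, since
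\[
\gamma_\phi=\tfrac12|a|^2+\phi(K)+\frac{\dd}{\dd t}\ps{\nabla V}{\zeta}.
\]
Up to a constant fixed by the end states, we therefore have $J=\int_0^T(\frac12|a|^2+\phi(K))\,\dd t$, and the extremals solve
\begin{equation}\label{extremal}
a''+R(a,\zeta)\zeta-\big(\phi'(K)\,\zeta\big)'=0 .
\end{equation}
When $\phi=\lambda K^2$, a linear change of time multiplies this functional by a constant. In that case the value of $T$ plays no role.

\heading{2)\quad Second variation along an arbitrary motion}

The curvature defines a symmetric bilinear form on bivectors,
\[
B(x\wedge y,z\wedge w)=\ps{R(x,y)z}{w}.
\]
We abbreviate $B(\omega,\omega)$ to $B[\omega]$, and likewise for other forms. Then $B[x\wedge y]=-\sec(x,y)\,|x\wedge y|^2$. Along a motion we set
\[
B_1=\nabla_\zeta B,\qquad B_2=\nabla^2_{\zeta,\zeta}B,\qquad Ax=-R(x,\zeta)\zeta,
\]
so that $\ps{Ax}{y}=B(x\wedge\zeta,y\wedge\zeta)$. A field $X$ along the motion defines four bivectors:
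\[
\omega=X\wedge\zeta,\qquad \nu=X'\wedge\zeta,\qquad \alpha=X\wedge a,\qquad \eta=\alpha-2\nu .
\]

\statement{Proposition 1. Second variation of the cost}

For the cost (\ref{cost}), every motion and every admissible field, we have
\begin{equation}\label{hessian}
\cH(q,X)=\int_0^T\Big(|X''-3AX|^2+P\Big)\,\dd t,
\end{equation}
\begin{equation}\label{defP}
\begin{split}
P={}&B[\eta]+B_1(\omega,4\eta+6\nu)+B_2[\omega]-8B[\nu]-8|AX|^2\\
&+\phi''(K)\ps{\zeta}{X'}^2+\phi'(K)\big(|X'|^2+B[\omega]\big).
\end{split}
\end{equation}

\proofof{Proposition 1}

Extend $X$ as the $r$-derivative of $\exp_q(rX)$, and let $D$ be the covariant derivative in $r$. We have $DX=0$, $D\zeta=X'$, and $D(Y')=(DY)'+R(X,\zeta)Y$ for every field $Y$. Hence $DX'=R(X,\zeta)X$. This gives $\partial_rK=\ps{\zeta}{X'}$ and $\partial_r^2K=|X'|^2+B[\omega]$, so the second line of (\ref{defP}) is $\partial_r^2\phi(K)$.

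The same rules give $Da=X''+R(X,\zeta)\zeta$ and
\[
D^2a=\big(R(X,\zeta)X\big)'+2R(X,\zeta)X'+R(X,X')\zeta+(\nabla_XR)(X,\zeta)\zeta .
\]
By the first Bianchi identity, $R(X',\zeta)X+R(X,X')\zeta=R(X,\zeta)X'$. Therefore
\[
D^2a=4R(X,\zeta)X'+R(X,a)X+(\nabla_\zeta R)(X,\zeta)X+(\nabla_XR)(X,\zeta)\zeta .
\]
By the second Bianchi identity, $(\nabla_XB)(\omega,\zeta\wedge a)=B_1(\omega,\alpha)-(\nabla_aB)[\omega]$. Thus $E=\frac12\partial_r^2|a|^2$ is given by
\begin{equation}\label{raw}
E=|X''-AX|^2+4B(\omega,X'\wedge a)+B[\alpha]+2B_1(\omega,\alpha)-(\nabla_aB)[\omega].
\end{equation}
Two of these terms contain $a$ otherwise than through $\alpha$. We remove them with the function $S=4B(\omega,\nu)-B_1[\omega]$, which vanishes at both ends. Since $\omega'=\nu+\alpha$ and $\nu'=X''\wedge\zeta+X'\wedge a$,
\[
\begin{split}
\dot S={}&4B_1(\omega,\nu)+4B[\nu]+4B(\alpha,\nu)+4\ps{AX}{X''}+4B(\omega,X'\wedge a)\\
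&-B_2[\omega]-(\nabla_aB)[\omega]-2B_1(\omega,\nu+\alpha).
\end{split}
\]
Subtracting, we obtain
\[
\begin{split}
E-\dot S={}&\big(|X''-AX|^2-4\ps{AX}{X''}\big)+\big(B[\alpha]-4B(\alpha,\nu)-4B[\nu]\big)\\
&+B_1(\omega,4\alpha-2\nu)+B_2[\omega].
\end{split}
\]
The first parenthesis is $|X''-3AX|^2-8|AX|^2$. The second is $B[\eta]-8B[\nu]$. Finally $4\alpha-2\nu=4\eta+6\nu$, and (\ref{hessian}) follows by integration. \finproof

\heading{3)\quad Lower bound for a convex cost function}

Let $e$ be a unit vector and $c(s)$ the geodesic with initial velocity $e$. In a parallel frame, $x\mapsto-R(x,\dot c)\dot c$ is a symmetric operator $\cA(s)$ on $e^\perp$. We denote by $\cA_0,\cA_1,\cA_2$ its value and its first two derivatives at $s=0$. For $y,z,w\in e^\perp$ and $\lambda\in\R$, we set
\begin{equation}\label{defF}
\begin{split}
F_{e,\lambda}(y,z,w)={}&\ps{\cA_0w}{w}+\ps{\cA_1y}{4w+6z}+\ps{\cA_2y}{y}\\
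&+\ps{(\lambda-8\cA_0)z}{z}+\ps{(\lambda-8\cA_0)\cA_0y}{y}.
\end{split}
\end{equation}
Let $\lambda_Q$ be the infimum of the numbers $\lambda$ such that $F_{e,\lambda}\ge0$ for all unit vectors $e$ at all points. We put $\lambda_Q=+\infty$ if there is no such number.

Suppose that $\lambda$ is such a number. Taking $y=z=0$ gives $\cA_0\ge0$, and taking $y=w=0$ gives $8\cA_0\le\lambda$. Hence
\begin{equation}\label{eight}
\lambda_Q<\infty\quad\Longrightarrow\quad\sec\le0\quad\hbox{and}\quad\lambda_Q\ge8\kappa .
\end{equation}
In this case $F_{e,\lambda}$ is nondecreasing in $\lambda$, so it is nonnegative for every $\lambda\ge\lambda_Q$.

\statement{Theorem 1. Necessary size of the kinetic term}

If the cost $\gamma_\phi$ is geodesically convex, then
\begin{equation}\label{condition}
\lambda_Q<\infty,\qquad\phi'(K)\ge2\lambda_QK,\qquad\phi'(K)+2K\phi''(K)\ge0\qquad\hbox{for all }K\ge0 .
\end{equation}
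In particular $\sec\le0$, $\kappa$ is finite, and $\phi(K)-\phi(0)\ge8\kappa K^2$.

\proofof{Theorem 1}

We test (\ref{hessian}) on motions that oscillate along a short geodesic segment and drift slowly across it. Fix a unit vector $e$, with its geodesic $c$. Let $\sigma(t)\in\R$ and $\beta(t),p(t)\in e^\perp$ be smooth and compactly supported, with $\sigma$ small enough for $c(\sigma)$ to be defined. Let $\theta$ be a primitive of $-p$ with values in $e^\perp$. We define a motion $q_\varepsilon$ starting at $c(0)$, and a field along it, by their components in a frame parallel along $q_\varepsilon$:
\[
X=e+\varepsilon\theta,\qquad\zeta=\dot\sigma X+\varepsilon\beta .
\]
This is an ordinary differential equation on the frame bundle (Cartan's development). Its solution for $\varepsilon=0$ is $c(\sigma(t))$, so $q_\varepsilon$ exists for small $\varepsilon$ and depends smoothly on $\varepsilon$.

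We have $X'=-\varepsilon p$ and $a=\ddot\sigma X+\varepsilon(\dot\beta-\dot\sigma p)$. Up to errors $O(\varepsilon^2)$, it follows that $\ps{\zeta}{X'}=0$ and
\[
\omega=\varepsilon\,e\wedge\beta,\qquad\nu=\varepsilon\dot\sigma\,e\wedge p,\qquad\eta=\varepsilon\,e\wedge(\dot\beta-3\dot\sigma p),\qquad AX=-\varepsilon\dot\sigma\cA(\sigma)\beta .
\]
The integrand of (\ref{hessian}) is therefore $\varepsilon^2G+O(\varepsilon^3)$, with
\[
\begin{split}
G={}&|\dot p-3\dot\sigma\cA(\sigma)\beta|^2+F_{\dot c(\sigma),0}\big(\dot\sigma\beta,\,\dot\sigma p,\,\dot\beta-3\dot\sigma p\big)\\
&+\phi'(\dot\sigma^2/2)\big(|p|^2+\ps{\cA(\sigma)\beta}{\beta}\big).
\end{split}
\]
Before and after the support of $(\sigma,\beta,p)$, the system is at rest and $X$ is constant. At rest the integrand of (\ref{hessian}) is $|X''|^2+\phi'(0)|X'|^2$. We can thus make $X$ admissible by cutting it off during two rest periods of length $L$, which contribute $O(1/L)$. Letting $L\to\infty$ and then $\varepsilon\to0$, we deduce from convexity that $\int G\,\dd t\ge0$.

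If $\sigma,\beta,p$ are periodic instead, the mean of $G$ over a period is nonnegative. To see this, keep them unchanged on $N$ periods, cut them off in a fixed way on both sides, and let $N\to\infty$.

Now fix $v>0$ and $y,z,w\in e^\perp$. For small $\delta>0$, let $\sigma$ be a smooth periodic function with $|\sigma|\le\delta$ and $|\dot\sigma|\le v$, such that $|\dot\sigma|=v$ except during a fraction $\delta$ of the period. A sawtooth with rounded corners has these properties. Choose
\[
\beta=y+\sigma\,(w+3z),\qquad p=z+3\sigma\cA_0y .
\]
Then $\dot p-3\dot\sigma\cA(\sigma)\beta=O(\delta)$ and $\dot\beta-3\dot\sigma p=\dot\sigma w+O(\delta)$. Since $G$ does not contain $\ddot\sigma$, it is bounded independently of $\delta$. Where $|\dot\sigma|=v$, we have
\[
G=v^2F_{e,\Lambda}(y,z,w)+O(\delta),\qquad\Lambda=\phi'(v^2/2)/v^2 .
\]
Letting $\delta\to0$ gives $F_{e,\Lambda}\ge0$ for all $e$. Hence $\lambda_Q\le\Lambda$, which proves the first two conditions in (\ref{condition}).

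For the last one, put $\psi=\phi'+2K\phi''$. Take the motion $c(\sigma(t))$ on $[0,L]$, with the same sawtooth, and the field $X=x(t)\,\dot c(\sigma(t))$. All four bivectors vanish, and
\[
\cH=\int_0^L\big(\ddot x^2+\psi(\dot\sigma^2/2)\,\dot x^2\big)\,\dd t .
\]
Choose $x(t)=L\chi(t/L)$, with $\chi\in C_c^\infty(0,1)$ and $\int\dot\chi^2=1$. As $L\to\infty$, $\cH/L$ tends to the mean of $\psi(\dot\sigma^2/2)$. Letting $\delta\to0$ gives $\psi(v^2/2)\ge0$. The case $K=0$ follows by continuity, and the last assertion of the theorem follows from (\ref{eight}). \finproof

\heading{4)\quad Sufficiency of the adjoint equation}

\statement{Theorem 2. Geodesically convex cost functions}

(a) Let $Q$ be locally symmetric with $\sec\le0$. Then $\lambda_Q=8\kappa$, and $\gamma_\phi$ is geodesically convex if and only if (\ref{condition}) holds.

(b) Let $n=2$ and $b=-\sec$. Then $\gamma_\phi$ is geodesically convex if and only if (\ref{condition}) holds. If $b\equiv0$, then $\lambda_Q=0$. If $b>0$ everywhere, then
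\begin{equation}\label{surface}
\lambda_Q=\sup_{|e|=1}\bigg(8b+\frac{m+\sqrt{m^2+36\,b\,b_1^2}}{2b}\bigg),\qquad m=\frac{4b_1^2}{b}-b_2,
\end{equation}
where $b_1=\dd b(e)$, $b_2=\nabla^2b(e,e)$, and $e$ ranges over the unit tangent bundle. In all other cases $\lambda_Q=\infty$.

(c) Let $Q$ be closed with $\sec<0$. Then $\gamma_\phi$ is geodesically convex for $\phi=\lambda K^2$ and all large enough $\lambda$.

In each of these convex cases,
\begin{equation}\label{strict}
\cH(q,X)\ge\int_0^T|X''-3AX|^2\,\dd t .
\end{equation}
In particular, in (a) and (b), the choice $\phi=\lambda K^2$ gives convexity exactly when $\lambda\ge\lambda_Q$.

\proofof{Theorem 2}

Theorem 1 gives the necessity of (\ref{condition}). For convexity and (\ref{strict}), it is enough to prove $P\ge0$. In all cases $\sec\le0$ and $\phi'+2K\phi''\ge0$. Where $\zeta=0$, we have $P=B[X\wedge a]+\phi'(0)|X'|^2\ge0$.

Where $\zeta\ne0$, set $e=\zeta/|\zeta|$ and $\Lambda=\phi'(K)/(2K)$. From $|X'|^2=\ps{e}{X'}^2+|\nu|^2/|\zeta|^2$, the second line of (\ref{defP}) equals
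\[
(\phi'+2K\phi'')\ps{e}{X'}^2+\Lambda\big(|\nu|^2+|\zeta|^2B[\omega]\big).
\]
Hence $P\ge P_0$, with
\[
P_0=B[\eta]+B_1(\omega,4\eta+6\nu)+B_2[\omega]+\big(\Lambda|\nu|^2-8B[\nu]\big)+\big(\Lambda|\zeta|^2B[\omega]-8|AX|^2\big).
\]

(a) Here $\cA_1=\cA_2=0$ and $0\le\cA_0\le\kappa$. Thus $F_{e,8\kappa}\ge0$, and $\lambda_Q=8\kappa$ by (\ref{eight}). Also $B_1=B_2=0$.

The form $B$ is nonnegative on all bivectors, decomposable or not. Indeed, $Q$ is locally a product of a flat factor and of irreducible symmetric spaces of noncompact type. On each of the latter, $R(x,y)z=-[[x,y],z]$, so $B(x\wedge y,z\wedge w)$ is a negative multiple of the Killing form evaluated on $[x,y]$ and $[z,w]$. These brackets lie in the isotropy algebra, on which the Killing form is negative definite \cite{He}.

Next, $B[\nu]\le\kappa|\nu|^2$ because $\nu$ is decomposable. From $0\le A\le\kappa|\zeta|^2$ we get $|AX|^2\le\kappa|\zeta|^2B[\omega]$. Since $\Lambda\ge8\kappa$, we conclude that $P_0\ge0$.

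(b) With a local orientation, bivectors are numbers. The forms $B,B_1,B_2$ are the multiplications by $b$, $|\zeta|b_1$, $|\zeta|^2b_2$, and $|AX|^2=b^2|\zeta|^2\omega^2$. Comparison with (\ref{defF}) gives
\[
P_0=F_{e,\Lambda}\big(|\zeta|\,\omega,\,\nu,\,\eta\big),
\]
which is nonnegative because $\Lambda\ge\lambda_Q$.

We now compute $\lambda_Q$. The flat case is part of (a). At a point where $b>0$, put $l=\lambda-8b$. The minimum of $F_{e,\lambda}$ in $w$ is
\[
(bl-m)\,y^2+6b_1\,yz+l\,z^2 .
\]
This form is nonnegative if and only if $l\ge0$, $bl\ge m$ and $l(bl-m)\ge9b_1^2$. Equivalently, $l$ is at least the larger root of $bl^2-ml-9b_1^2$. This proves (\ref{surface}).

Finally suppose $\lambda_Q<\infty$, so that $b\ge0$. Along a unit speed geodesic on which $b>0$, we have $m\le\lambda_Qb$, and so
\begin{equation}\label{harnack}
\frac{\dd^2}{\dd s^2}\,b^{-3}=3\,m\,b^{-4}\le3\lambda_Q\,b^{-3}.
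\end{equation}
After two integrations, Gronwall's lemma bounds $b^{-3}$ on bounded intervals. Thus $b$ cannot tend to zero at finite distance along such a geodesic. The set $\{b>0\}$ then has no boundary point, so it is empty or equal to $Q$.

(c) By compactness, $\sec\le-k<0$ for some $k$, and $R,\nabla R,\nabla^2R$ are bounded. Put $N^2=|\nu|^2+|\zeta|^2|\omega|^2$. The bivectors $\alpha$ and $\omega$ are decomposable, and $|AX|$ is at most a constant times $|\zeta||\omega|$. Substituting $\eta=\alpha-2\nu$ and $\Lambda=\lambda$, we find
\[
P_0\ge k|\alpha|^2-C|\alpha|N-CN^2+\lambda\min(1,k)\,N^2,
\]
with $C$ depending only on $Q$. This is nonnegative when $\lambda\min(1,k)\ge C+C^2/(4k)$. \finproof

\statement{Theorem 3. Uniqueness and optimality of the extremal}

Let $Q$ be complete, and let $\gamma_\phi$ be one of the convex costs of Theorem 2. Fix $T$, two end states, and a homotopy class of paths between the end positions. Then exactly one motion with these end states and in this class solves (\ref{adjoint}). Every other such motion has a strictly larger cost.

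\proofof{Theorem 3}

We lift the problem to the universal cover. Since $\sec\le0$, the exponential map at each of its points is a diffeomorphism.

Existence follows from the direct method; compare \cite{GGP,HRW}. We minimize over curves of class $H^2$. As $\phi\ge\phi(0)$, the accelerations of a minimizing sequence are bounded in $L^2$. The inequality $|\zeta(t)|\le|\zeta(0)|+\int_0^T|a|\,\dd t$ bounds the velocities and keeps the curves in a compact set. In a global chart, a subsequence converges in $C^1$ and weakly in $H^2$. The integrand is convex and quadratic in $\ddot q$, so the limit is a minimizer. Its weak Euler--Lagrange equation says that the covariant components of $a$ equal $\int f_1-\iint f_0$ plus an affine function. Here $f_0,f_1$ are the derivatives of the integrand in $q$ and $\dot q$, and they are integrable. So the minimizer is $C^2$, then smooth by iteration, and it is an extremal.

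Let $q_0$ be any extremal and $q_1\ne q_0$ a motion with the same end states. Let $r\mapsto q_r(t)$, $0\le r\le1$, be the geodesic from $q_0(t)$ to $q_1(t)$, and put $X_r=\partial_rq_r$. The norm of $X_r(t)$ is the distance between $q_0(t)$ and $q_1(t)$. It vanishes to second order at both ends, so $X_r$ is admissible, and it is not identically zero. The linear equation $X''=3AX$ has no nonzero solution with $X(0)=X'(0)=0$. By (\ref{strict}), the function $j(r)=J(q_r)$ has a positive second derivative. Its first derivative vanishes at $r=0$, so $J(q_1)>J(q_0)$. This also excludes a second extremal. \finproof

We turn to the double pendulum, the basic example of \cite{DRR}. Let $q^1,q^2$ be the absolute angles of the links, and let $\vartheta=q^2-q^1-\pi$ be the angle at the elbow, which is zero when the arm is folded. The mass metric is
\[
M_1(\dd q^1)^2-2M_0\cos\vartheta\,\dd q^1\dd q^2+M_2(\dd q^2)^2,
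\]
with positive constants such that $M_0^2<M_1M_2$. We impose the joint limit $U=\{|\vartheta|<\vartheta_0\}$, with $0<\vartheta_0<\pi$.

\statement{Proposition 2. Double pendulum with an acute elbow angle}

Some cost $\gamma_\phi$ is geodesically convex on $U$ if and only if $\vartheta_0<\pi/2$. In that case, let $\phi=\lambda K^2$ with $\lambda\ge\lambda_U$, where $\lambda_U$ is given by (\ref{surface}). Then an extremal contained in $U$ is the unique minimizer among the motions in $U$ that have the same end states and are homotopic to it in $U$.

\proofof{Proposition 2}

Set $h^2=M_1+M_2-2M_0\cos\vartheta$ and $\Delta=M_1M_2-M_0^2\cos^2\vartheta$. In the coordinates $(q^1,\vartheta)$, completing the square puts the metric in the form $\dd x^2+h^2\dd y^2$, with $\dd x=\sqrt\Delta\,\dd\vartheta/h$ and $x=0$ at $\vartheta=0$. Then $h_x=M_0\sin\vartheta/\sqrt\Delta$, and
\[
b=\frac{h_{xx}}{h}=\frac{M_0\,(M_1M_2-M_0^2)\cos\vartheta}{\Delta^2}.
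\]
If $\vartheta_0\ge\pi/2$, then $b$ tends to zero at finite distance along the geodesics on which $y$ is constant. So $\lambda_U=\infty$ by (\ref{harnack}). If $\vartheta_0<\pi/2$, then $b>0$ on the compact closure of $U$, and $\lambda_U$ is finite. The first assertion now follows from Theorem 2(b).

The universal cover of $U$ is a strip $|x|<x_0$. Extend $h$ from $(-x_0,x_0)$ to a smooth even function on $\R$ with $h_{xx}>0$. We obtain a complete plane of negative curvature, in which $|x|$ is the distance to the geodesic $x=0$. This distance is a convex function, so the strip is convex. The homotopy $q_r$ in the proof of Theorem 3 therefore stays in the strip, where (\ref{strict}) holds, and the same argument applies. \finproof

\heading{5)\quad Non-optimal solutions for a small quartic term}

Convexity is a condition on all motions, so extremals could remain optimal after it is lost. On symmetric spaces of nonpositive curvature, the next result shows that this can save at most a factor of nine in the quartic coefficient.

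\statement{Theorem 4. Failure of sufficiency}

Let $Q$ be complete and $k>0$. Suppose either that $\sec\le-k$, or that $Q$ is locally symmetric with $\sec\le0$ and $\kappa=k$. Let $0\le\lambda\le8k/9$.

(a) For $\phi=\lambda K^2$ and every $T>0$, the cost $\gamma_\phi$ has an extremal $q$ on $[0,T]$ with $\cH(q,X)<0$ for some admissible $X$. This extremal is not a local minimizer.

(b) The same holds, for all small enough $T$, for each cost $\frac12|u|^2+\lambda K^2+W(q,\zeta)$ in which $W$ is a polynomial of degree at most three in $\zeta$ with smooth coefficients.

\proofof{Theorem 4}

(a) Take a unit speed geodesic $c:\R\to Q$, with initial velocity $e$, and a unit vector $w\in e^\perp$. In the locally symmetric case $\cA$ is constant, and we choose $e$ and $w$ with $\cA w=kw$. Let $v$ be the maximal solution of
\[
\ddot v=1+\lambda v^3,\qquad v(0)=\dot v(0)=0,
\]
and put $s(t)=\int_0^tv$. By (\ref{extremal}), $q(t)=c(s(t))$ is an extremal.

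The function $v$ is even and positive for $t\ne0$. It satisfies $\dot v^2=2v+\lambda v^4/2$ and tends to infinity at both ends of its interval of existence. Put $\mu=\sqrt{9\lambda/8}$, so that $\mu\le\sqrt k$. For $s>0$, the derivative of $v^{3/2}$ with respect to $s$ is $(\frac92+\mu^2v^3)^{1/2}$. Therefore
\[
v^3=\rho(s),\qquad\rho(s)=\frac92\Big(\frac{\sinh\mu s}{\mu}\Big)^2,
\]
with $\rho=9s^2/2$ if $\mu=0$. In particular $s(t)$ takes all real values.

For $x\in C_c^\infty(\R,e^\perp)$, take $X(t)=x(s(t))$ in a parallel frame. This field is admissible on a large enough compact time interval. Set
\[
\cL x=-x_{ss}+\cA x,\qquad\iota=|x_s|^2+\ps{\cA x}{x}.
\]
We have $X''-AX=\dot v\,x_s-v^2\cL x$, and (\ref{raw}) becomes
\[
\begin{split}
E&=|\dot v\,x_s-v^2\cL x|^2+4v^2\dot v\ps{\cA x}{x_s}+\dot v^2\ps{\cA x}{x}+v^2\dot v\ps{\cA_sx}{x}\\
&=v^4|\cL x|^2+\dot v^2\iota+v^2\dot v\,\iota_s
\;=\;v^4|\cL x|^2-v\ddot v\,\iota+\frac{\dd}{\dd t}(v\dot v\,\iota).
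\end{split}
\]
The kinetic term contributes $\lambda v^4\iota$. Using $\ddot v-\lambda v^3=1$ and $\dd s=v\,\dd t$, we get
\[
\cH(q,X)=\int_\R\rho\,|\cL x|^2\,\dd s-I(x,x),\qquad I(x,\tilde x)=\int_\R\ps{\cL x}{\tilde x}\,\dd s .
\]
The symmetric form $I$ is nonnegative, since $I(x,x)=\int\iota\,\dd s$ and $\cA\ge0$.

Suppose that $\cH(q,X)\ge0$ for all $x$. We apply the usual duality argument for weighted estimates. Fix $\tilde x$ with support in $(-1,1)$ and $\tilde x(0)=w$. The Cauchy--Schwarz inequality gives
\[
|I(x,\tilde x)|\le I(\tilde x,\tilde x)^{1/2}\,\|\sqrt\rho\,\cL x\|_{L^2}.
\]
By the Hahn--Banach and Riesz theorems, there is $f\in L^2$ with $I(x,\tilde x)=\int\ps{\cL x}{\sqrt\rho\,f}\,\dd s$ for all $x$. So $Z=\tilde x-\sqrt\rho\,f$ solves $\cL Z=0$ as a distribution. It is thus a smooth Jacobi field, and
\begin{equation}\label{weight}
\int_\R\frac{|Z-\tilde x|^2}{\rho}\,\dd s<\infty .
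\end{equation}
As $1/\rho$ is not integrable at $0$, this forces $Z(0)=w$.

Let $z=|Z|$ if $\sec\le-k$, and $z=\ps{Z}{w}$ in the locally symmetric case. Then $z(0)=1$, and $z_{ss}\ge kz$ as long as $z>0$. Reversing $s$ if necessary, we may assume $z_s(0)\ge0$. By comparison, $|Z(s)|\ge\cosh(\sqrt k\,s)$ for $s\ge0$. But $\rho\le\frac{9}{2k}\sinh^2(\sqrt k\,s)$, which contradicts (\ref{weight}). Hence $\cH(q,X)<0$ for some $x$. An affine change of time moves this example to any interval $[0,T]$.

(b) Up to a total derivative, the cost is $\frac12|a|^2+\lambda K^2+\widetilde W$, where $\widetilde W$ again has degree at most three in $\zeta$. Rescale time to $[0,1]$ and multiply $J$ by $T^3$. The integrand becomes
\[
\tfrac12|a|^2+\lambda K^2+T^4\,\widetilde W(q,\zeta/T).
\]
The last term is a polynomial in $T$ that vanishes at $T=0$. The extremals thus solve a regular fourth order equation that depends smoothly on $T$. Take the solution with the same initial data as the extremal of (a) on $[0,1]$, and the field with the same components in a parallel frame. For small $T$ this solution exists on $[0,1]$, and $\cH$ is still negative by continuity. \finproof

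\heading{6)\quad Obstruction for a general cost function}

On a closed manifold, the sign condition on the curvature cannot be removed by any other choice of the cost.

\statement{Theorem 5. Convexity forces nonpositive curvature}

Let $Q$ be closed, and let $\gamma(q,\zeta,u)$ be any smooth cost with $\partial^2\gamma/\partial u^2$ positive definite. If $\gamma$ is geodesically convex, then $\sec\le0$. In particular, when $Q$ is a torus, such a cost exists if and only if the mass metric is flat.

\proofof{Theorem 5}

Write $\ell(q,\zeta,a)=\gamma(q,\zeta,a+\nabla V)$, and let $g$ be the positive definite tensor $\partial_a^2\ell(q,0,0)$. Suppose that $q(t,r)$ is periodic in $t$ and is a geodesic in $r\in\R$. Then the mean of $\ell$ over a period is a convex function of $r$. To see this, keep the field $\partial_rq$ on $N$ periods, cut it off in a fixed way on both sides, divide $\cH$ by $N$, and let $N\to\infty$.

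Let $Z$ be a Jacobi field along a geodesic $c$, generated by a family of geodesics $c_h$ with $c_0=c$. We take $q(t,r)=c_{h(t)}(r)$ with $h(t)=\varepsilon\cos\Omega t$, and call the mean $j_\varepsilon(r)$. It is smooth in $\varepsilon$, and it is even in $\varepsilon$ by a shift of half a period. The function $j_0(r)=\ell(c(r),0,0)$ is convex and bounded on $\R$, hence constant. Therefore
\[
\partial_\varepsilon^2j_\varepsilon\big|_{\varepsilon=0}=\lim_{\varepsilon\to0}\,2\,(j_\varepsilon-j_0)/\varepsilon^2
\]
is convex in $r$. We have $\zeta=\dot h\,\partial_hc_h$ and $a=\ddot h\,\partial_hc_h+\dot h^2\,\nabla_h\partial_hc_h$. So this second derivative is a polynomial in $\Omega$, of degree at most four, whose term of degree four is $\frac12\Omega^4g(Z,Z)$. Letting $\Omega\to\infty$, we find that $g(Z,Z)$ is convex for every Jacobi field $Z$.

We deduce that $g$ is parallel. For $Z=\dot c$, the function $g(\dot c,\dot c)$ is convex and bounded, hence constant. Thus $(\nabla_eg)(e,e)=0$ for all vectors $e$, and by polarization
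\[
(\nabla_wg)(e,e)+2(\nabla_eg)(w,e)=0 .
\]
For every $\tau\in\R$, the field $Z+\tau\dot c$ is a Jacobi field, so $g(Z,Z)+2\tau g(Z,\dot c)$ is convex. It follows that $g(Z,\dot c)$ is affine. Choose $\dot c(0)=e$, $Z(0)=0$ and $\nabla_rZ(0)=w$. The second derivative of $g(Z,\dot c)$ at $0$ is $2(\nabla_eg)(w,e)$, which must vanish. The polarized identity now gives $\nabla g=0$.

Finally let $R(w,e)e=\mu w$ with $w\ne0$, and choose $Z(0)=w$, $\nabla_rZ(0)=0$. The second derivative of $g(Z,Z)$ at $0$ is $-2\mu\,g(w,w)$, so $\mu\le0$. This proves $\sec\le0$. A torus of nonpositive curvature is flat \cite{GW,LY}. Conversely, on a flat torus the cost $\gamma_0$ is convex by Theorem 2(a). \finproof

The proof also shows that a convex cost on a closed manifold takes the same value on all motions at rest. This explains the term $-\frac12|\nabla V|^2$ in (\ref{cost}).

\heading{Conclusion}

The general cost of \cite{DRR} allows the adjoint equation to become a necessary and sufficient condition, while the adjoint state remains equal to the force. On a complete nonflat locally symmetric space of nonpositive curvature and without a potential, the cost
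\[
\tfrac12|u|^2+\lambda K^2
\]
is geodesically convex exactly when $\lambda\ge8\kappa$. The adjoint equation then selects the optimal motion in each homotopy class. For $0\le\lambda\le8\kappa/9$ it has solutions that are not even local minimizers. For two degrees of freedom and negative curvature, the convexity threshold is given by (\ref{surface}). For an arm with unrestricted revolute joints and a nonflat mass metric, Theorem 5 excludes geodesic convexity. For the double pendulum, a joint limit restores it.

Three questions are not settled here. The constant $8\kappa$ is sharp for convexity, but we have not found the exact threshold for sufficiency between $8\kappa/9$ and $8\kappa$. We do not know whether (\ref{condition}) implies convexity for general metrics in dimension at least three. Finally, Theorem 5 does not exclude costs whose extremals are optimal for a reason other than geodesic convexity.

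\renewcommand{\refname}{\large References}
\end{document}
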